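# Nesting Depth in Weyl–Minkowski Duality for Integral Monoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finitely generated integral monoid is described by finitely many Chvátal functions, which are built from linear functions by nesting the floor. It is shown here that the nesting cannot be bounded, even in dimension three, by enlarging the supply of one-variable superadditive functions. More generally, fix $r$ and allow every superadditive function $\mathbb Q^r\to\mathbb Q$ in place of the floor, provided it is nondecreasing in its nonlinear arguments. Depth one then describes every finitely generated monoid in $\mathbb Z^{r+1}$. In $\mathbb Z^{r+2}$ the worst-case depth is $\Theta(h)$, where $h$ is the greatest lattice distance from a facet to a family of holes parallel to it. The examples have $O(h)$ generators with $O(h)$-bit entries. The lower bound also holds for real data when the functions being nested are continuous.

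## 1. Introduction

The theorems of Weyl and Minkowski allow one to pass between generators and linear inequalities for a convex cone. For an *integral monoid*, a subset of $\mathbb Z^n$ containing $0$ and closed under addition, linear inequalities no longer suffice. Their place is taken by the *Chvátal functions*, obtained from linear functions by nonnegative combinations and repeated rounding down. Blair and Jeroslow [1982] showed that every finitely generated integral monoid is the integral solution set of finitely many restrictions $f(x)\ge0$ with $f$ a Chvátal function. Ryan and Trotter [1991] proved the converse.

Let $\mathcal K(S)$ and $\mathcal M(S)$ be the cone and the $\mathbb Z$-module generated by such a monoid $S$, and put $\bar S=\mathcal K(S)\cap\mathcal M(S)$. The points of $\bar S\setminus S$ are the *holes* of $S$. Ryan and Trotter also proved that $S$ has no holes exactly when it is described by linear functions and functions $\lfloor g\rfloor-g$ with $g$ linear. In that case no nesting of floors is needed.

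In this paper we ask whether a richer class of functions gives every finitely generated monoid a description of bounded nesting depth. The floor is only one nondecreasing superadditive function. We allow all of them, and more generally all superadditive functions $\mathbb Q^r\to\mathbb Q$ that are nondecreasing in those arguments which receive nonlinear functions.

Two classical facts suggest that bounded depth might be enough. By the theorem of Kolmogorov [1957], addition and two layers of one-variable functions produce every continuous function on a cube. Also, the equations of a bounded integer program can be aggregated into a single equation (see Bradley [1971]). Accordingly, when $\mathcal K(S)$ is pointed, any one hole can be cut off at depth one with $r=1$.

The answer turns out to depend on the dimension. In Section 2 we show that depth one suffices when $n\le r+1$, and that depth $2h+1$ suffices when $n=r+2$. Here $h$ is the *height* of $S$, the greatest lattice distance from a facet to a hole that remains a hole under translation by all elements of $S$ in that facet.

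Our main result, in Section 3, is that for fixed $r$ the second bound is optimal up to a constant factor. There are monoids in $\mathbb Z^{r+2}$ with $O(m)$ generators, entries $2^{O(m)}$ and height $O(m)$ that require depth $\Omega(m)$. Thus bounded depth is possible if and only if $n\le r+1$. Linear depth is also required for pointed monoids, although each of their holes separately needs only depth one.

In Section 4 we deduce that some bounded periodic superadditive function on $\mathbb Q^{r+1}$ is not obtainable at any finite depth. We also extend the lower bound to real coefficients and continuous functions.

The closest earlier work concerns rounds of cutting planes for a single polyhedron. Chvátal, Cook and Hartmann [1989] obtained linear lower bounds on Chvátal rank, and our induction on nested sets of fractional points is modeled on theirs. Cook, Kannan and Schrijver [1990] showed that split rank can be infinite in the presence of continuous variables. For pure integer programs it is polynomial in the input length (Bhardwaj and Narayanan [2026]).

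For arbitrary cuts derived from $r$ aggregated inequalities, Bodur, Del Pia, Dey, Molinaro and Pokutta [2018] proved lower bounds for packing and covering problems that are logarithmic in the integrality gap. These bounds stay bounded when the number of rows is fixed. The same authors note that a theorem of Pokutta and Schulz [2010] gives $\Omega(m/\log m)$ rounds for certain polytopes in $[0,1]^m$, with no limit on the number of rows. Here the number of rows is $r+2$ and equations may be aggregated exactly. In the pointed case the whole difficulty comes from treating all right-hand sides with finitely many functions. A related superposition problem, for nondecreasing functions, was posed by Hrubeš [2013].

## 2. Superpositions and integral monoids

A function $f$ is *superadditive* if $f(0)=0$ and $f(x+z)\ge f(x)+f(z)$, and *subadditive* if $-f$ is superadditive. Unit vectors are denoted by $e_i$. Throughout, $r$ is a positive integer and $s=r+1$.

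**Definition 2.1:** Let $\mathcal F_r^0\subseteq\mathcal F_r^1\subseteq\cdots$ be the smallest classes of functions $\mathbb Q^n\to\mathbb Q$ such that:

i) every linear function is in $\mathcal F_r^0$;

ii) each class is closed under nonnegative rational combinations and finite minima;

iii) if $f_1,\dots,f_r\in\mathcal F_r^d$, and $\Phi:\mathbb Q^r\to\mathbb Q$ is superadditive and is nondecreasing in its $j$th argument whenever $f_j$ is not linear, then $\Phi(f_1,\dots,f_r)\in\mathcal F_r^{d+1}$.

The *$r$-depth* $d_r(S)$ of a finitely generated integral monoid $S$ is the least $d$ such that $S=\{x\in\mathbb Z^n:f(x)\ge0\}$ for some $f\in\mathcal F_r^d$. □

Rule iii) is the standard way of composing superadditive functions (see Nemhauser and Wolsey [1988]). Its monotonicity condition corresponds to the ban on negative coefficients in front of a floor. All functions in $\mathcal F_r^d$ are superadditive, and linear substitutions do not increase depth.

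Since minima are free, one restriction is as good as finitely many. A Chvátal function with floors nested $d$ deep lies in $\mathcal F_r^d$, so $d_r(S)$ is finite. By Theorem 3.4 of Ryan and Trotter [1991], $d_r(\bar S)\le1$.

**Definition 2.2:** A *face* of $S$ is a set $F=\{x\in S:\ell(x)=0\}$, where $\ell$ is an integral linear form nonnegative on $S$. Its *rank* is that of $\mathcal M(F)$, and we write $S_F=S+\mathcal M(F)$. The *height* $h(S)$ is the largest value of $\ell(b)$, where $\ell$ has coprime coefficients and defines a face $F$ of rank $n-1$, and $b\in\bar S\setminus S_F$. If there is no such pair, $h(S)=0$. □

Note that $b\in\bar S\setminus S_F$ means that $b+F$ consists of holes. The height is finite. Indeed, $\bar S$ is a finite union of translates of $S$, so $c+\bar S\subseteq S$ for some $c\in S$. If $\ell(b)\ge\ell(c)$, then $b-c+F$ meets $\bar S$, and so $b\in S_F$.

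The following decomposition is known; see Hemmecke, Takemura and Yoshida [2009] and Katthän [2015]. We include a short proof.

**Lemma 2.3:** The set of holes of a finitely generated integral monoid is a finite union of sets $b+F$, with $F$ a face.

**Proof:** Call $E\subseteq\bar S$ *stable* if $E+S\subseteq E$. Since $\bar S$ is a finite union of translates of $S$, Dickson's lemma shows that every nonempty family of stable sets has a maximal member. Let $E$ be maximal among the stable sets consisting of $S$ and finitely many sets $b+F$ of holes. Suppose $E\ne\bar S$.

Choose $b\in\bar S\setminus E$ so that the stable set $J_b=\{x\in S:b+x\in E\}$ is maximal, and put $F=S\setminus J_b$. For $x\in F$, maximality gives $J_{b+x}=J_b$, so $F$ is closed under addition. Since $J_b$ is stable, a sum of elements of $S$ lies in $F$ only if every summand does. Hence $-a\notin\mathcal K(S)+\operatorname{span}F$ for each generator $a\notin F$.

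By Farkas' lemma, some integral linear form is nonnegative on $S$, zero on $F$ and positive at $a$. Summing these forms shows that $F$ is a face. Now $E\cup(b+S)=E\cup(b+F)$ contradicts the choice of $E$. □

We cut off the sets $b+F$ one at a time. For faces of small rank this is done by a form of aggregation.

**Lemma 2.4:** Let $F$ be a face of rank at most $r$ and let $b\in\bar S\setminus S_F$. Then some $f\in\mathcal F_r^1$ is nonnegative on $S_F$ and negative at $b$.

**Proof:** Let $\ell$ define $F$ and put $k=\ell(b)$. Modulo $\mathcal M(F)$ there are finitely many $x\in S_F$ with $\ell(x)\le k$. Let $X$ be a set of representatives.

Take a linear map $\psi_0:\mathbb Q^n\to\mathbb Q^r$ sending a basis of $\mathcal M(F)$ to distinct unit vectors. If $x\in X$ and $b-x\in\operatorname{span}F$, then $\psi_0(b-x)\notin\mathbb Z^r$, because $b-x\notin\mathcal M(F)$. Choose a linear form $\mu$ that vanishes on $F$ and on none of the remaining differences $b-x$. For small rational $\delta>0$, the map $\psi=\psi_0+\delta\mu e_1$ satisfies
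$$\psi(\mathcal M(F))\subseteq\mathbb Z^r,\qquad \psi(b-x)\notin\mathbb Z^r\quad(x\in X).$$
The function
$$\sigma(w)=\min\big(\{k+1\}\cup\{\ell(x):x\in S_F,\ \psi(x)-w\in\mathbb Z^r\}\big)$$
is subadditive on $\mathbb Q^r$, and $\sigma(\psi(b))=k+1$. Take $f=\ell-\sigma\circ\psi$. □

For a face of rank $r+1$ there is one congruence too many for this argument. We deal with it by excluding the possible values of its carry one after another.

**Lemma 2.5:** Let $n=r+2$, let $F$ be a face of rank $r+1$ defined by a form $\ell$ with coprime coefficients, and let $b\in\bar S\setminus S_F$. With $k=\ell(b)$, some $f\in\mathcal F_r^{2k+1}$ is nonnegative on $S_F$ and negative at $b$.

**Proof:** By the Smith normal form we may choose coordinates $x_0,\dots,x_s$ on $\mathbb Z^n$ so that $\ell=x_0$ and $\mathcal M(F)=\{0\}\times N_1\mathbb Z\times\dots\times N_s\mathbb Z$. If $k=0$, some $b_i/N_i$ is fractional, and $f=x_0+\lfloor x_i/N_i\rfloor-x_i/N_i$ will do. So assume $k\ge1$.

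Let $N=N_s$, let $\Gamma$ be a finite generating set of $S_F$, and put $f_0=\lfloor x_s/N\rfloor-x_s/N$. Then $-(1-1/N)a_0\le f_0(a)\le0$ for $a\in\Gamma$. For $j\le k$ we construct $f_j\in\mathcal F_r^{2j+1}$ with
$$f_j(a)\ge f_0(a)\quad(a\in\Gamma),\qquad f_j(b)\le f_0(b)-j. \tag{1}$$
The function $f=f_k+(1-1/N)x_0$ is then nonnegative on $\Gamma$, hence on $S_F$, and $f(b)\le-k/N$.

Suppose $f_j$ is given, with $j<k$. Put $q=k+1$ and $\lambda(x)=q^2x_1+qx_0$, and define
$$U(x,\xi)=(\lambda(x)+\xi,\ x_2,\dots,x_r),\qquad \hat a=U(a,f_0(a)),\qquad \hat b=U(b,f_0(b)-j).$$

We claim that $\hat b\ne\sum z_a\hat a$ whenever $z\in\mathbb Z_+^\Gamma$ and $\sum z_aa_0\le k$. Otherwise put $x=\sum z_aa$ and $\xi=\sum z_af_0(a)-f_0(b)+j$. Then $x_i=b_i$ for $2\le i\le r$, and
$$q^2(x_1-b_1)+q(x_0-b_0)+\xi=0,\qquad |\xi|\le k,\qquad |x_0-b_0|\le k.$$
Divisibility by $q$ gives $\xi=0$, then $x_0=b_0$, and then $x_1=b_1$. Moreover $\xi\equiv(b_s-x_s)/N\pmod 1$. Thus $b-x\in\mathcal M(F)$, contradicting $b\notin S_F$.

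For $w\in\mathbb Q^r$ let
$$\sigma(w)=\min\Big(\{q\}\cup\Big\{qNt+\sum z_aa_0:\ w=te_1+\sum z_a\hat a,\ t\ge0,\ z\in\mathbb Z_+^\Gamma\Big\}\Big).$$
The minimum exists because $t\in w_1+\frac1N\mathbb Z$. The function $\sigma$ is subadditive, with $\sigma(\hat a)\le a_0$ and $\sigma(te_1)\le qNt$ for $t\ge0$. By the claim, $\sigma(\hat b)=q$.

Hence $\Phi(w)=w_1-\sigma(w)/(qN)$ is superadditive and nondecreasing in $w_1$. The function
$$g(x)=\Phi\big(U(x,f_j(x))\big)-\lambda(x)+\frac{x_0}{qN}$$
lies in $\mathcal F_r^{2j+2}$. By (1), it satisfies $g(a)\ge f_0(a)$ on $\Gamma$ and $g(b)<f_0(b)-j$. Since $f_0+x_s/N$ is integer-valued, $f_{j+1}=\lfloor g+x_s/N\rfloor-x_s/N$ satisfies (1) for $j+1$. □

**Theorem 2.6:** Let $S\subseteq\mathbb Z^n$ be a finitely generated monoid. If $n\le r+1$, then $d_r(S)\le1$. If $n=r+2$, then $d_r(S)\le2h(S)+1$.

**Proof:** Consider a set $b+F$ from Lemma 2.3. Since $b\in\mathcal M(S)\setminus S_F$, we have $F\ne S$, so $F$ has rank at most $n-1$. Lemma 2.4 or 2.5 gives a function $f$ within the stated depth that is nonnegative on $S_F$ and negative at $b$. For $x\in F$,
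$$f(b+x)\le f(b)-f(-x)<0.$$
These finitely many functions, together with a description of $\bar S$, describe $S$. □

## 3. A family of monoids of large depth

The examples come from group problems in the sense of Gomory [1969], with $s$ congruences modulo a large prime. A function of $r$ variables must overlook some direction in the group. We arrange that the congruences have no small solution for most right-hand sides, but acquire many once any one direction is ignored.

Fix a positive integer $\rho$, which will be an approximation factor, and define the constants
$$D=(8\rho)^{7s},\qquad C=2^s(4D)^{7s},\qquad \eta=\frac1{4CD}.$$
Let $u$ be an integer, sufficiently large in terms of $r$ and $\rho$. Put
$$m=(7s-1)u,\qquad k=2Dm,\qquad G=(\mathbb Z/N\mathbb Z)^s,$$
where $N$ is a prime with $D^{7u}\le N\le2D^{7u}$. Note that $4^m|G|\le C^u$.

The *density* of $Y\subseteq G$ is $|Y|/|G|$. Given an integral $m\times s$ matrix $A$ with rows $a_i$, a nonzero $v\in G$ and a set $X\subseteq\mathbb Z^m$, write
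$$Y_v(X)=\{zA+\tau v \bmod N:\ z\in X,\ \tau\in\mathbb Z\}.$$
For $I\subseteq\{1,\dots,m\}$, let $X_I$ be the set of vectors supported on $I$ with entries in $\{0,\dots,D-1\}$. Part ii) of the next lemma is a variant of the expansion of random Cayley graphs (Alon and Roichman [1994]).

**Lemma 3.1:** There is a matrix $A$ with entries in $\{0,\dots,N-1\}$ such that:

i) $Y_v(X_I)$ has density at least $\eta$ whenever $v\ne0$ and $|I|=m-4u$;

ii) if $Y\subseteq G$ has density at most $1/2$ and $J$ is a set of at least $2u$ indices, then $|Y\cup(Y+a_i)|\ge(1+\eta^2)|Y|$ for some $i\in J$.

**Proof:** Choose the rows independently and uniformly. We show that each property fails with probability at most $4^{-u}$.

Fix $v$ and $I$. Start with the line $Y$ spanned by $v$, and for each $i\in I$ in turn replace $Y$ by $Y+\{0,\dots,D-1\}a_i$. Call a step *bad* if it begins with density less than $\eta$ and multiplies $|Y|$ by less than $D/2$.

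Given the earlier steps, any two of the $D$ translates of $Y$ have expected intersection $|Y|^2/|G|$. In a bad step the pairwise intersections total more than $D|Y|/2$. By Markov's inequality, a step is therefore bad with conditional probability at most $D\eta=1/(4C)$. The probability that some pair $v,I$ has $u$ bad steps is at most $|G|\,4^m(4C)^{-u}\le4^{-u}$.

Suppose there are fewer than $u$ bad steps and the final density is less than $\eta$. There are $(7r+2)u$ steps, so the final set has size at least
$$N(D/2)^{(7r+1)u}\ge N\,2^rD^{7ru}\ge N^s,$$
a contradiction. This deals with i).

For nonzero $\chi\in G$, call $i$ *exceptional* if $\chi\cdot a_i/N$ is at distance less than $\eta$ from an integer. This has probability at most $2\eta+1/N\le1/(4C)$. So, except with probability $4^{-u}$, every nonzero $\chi$ has fewer than $u$ exceptional indices.

Assume this. Put $\zeta=\exp(2\pi\sqrt{-1}/N)$ and $\hat Y(\chi)=\sum_{x\in Y}\zeta^{\chi\cdot x}$. Parseval's identity gives
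$$|Y\,\triangle\,(Y+a_i)|=\frac1{|G|}\sum_{\chi\ne0}|\hat Y(\chi)|^2\,|1-\zeta^{\chi\cdot a_i}|^2,\qquad \frac1{|G|}\sum_{\chi\ne0}|\hat Y(\chi)|^2\ge\frac{|Y|}2 .$$
If $i$ is not exceptional, then $|1-\zeta^{\chi\cdot a_i}|\ge4\eta$. Averaging over $J$, we find $i$ with $|Y\triangle(Y+a_i)|\ge4\eta^2|Y|$, and ii) follows. □

Fix such a matrix $A$. The next lemma is the main step. It solves the congruences up to a multiple of $v$, and does so in a way that $s$ prescribed linear forms cannot distinguish from a small change in boundedly many coordinates.

**Lemma 3.2:** There is an integer $L$, depending only on $r$ and $\rho$, with the following property. Let $|I|\ge m-u+L$ and let $c_i\in\mathbb R^s$ for $i\in I$. Then there is a set $B\subseteq I$ with $|B|\le L$ such that, for all $\gamma,v\in G$ with $v\ne0$, there exist an integral $z\in[-D,D]^m$ supported on $I\setminus B$, a vector $\theta\in[-1,1]^m$ supported on $B$, and $\tau\in\{0,\dots,N-1\}$ satisfying
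$$zA\equiv\gamma+\tau v\pmod N,\qquad \sum z_ic_i=\sum\theta_ic_i .$$

**Proof:** Choose a positive integer $t$ with $(1+\eta^2)^t\ge2(t+1)^s$, and put $R=s(t+1)$ and $L=sR$.

From any finite family of vectors one can select a basis of its span having maximum volume. By Cramer's rule, every member of the family has coordinates in $[-1,1]$ with respect to this basis. Remove $R$ such bases $B_1,\dots,B_R$ from $I$, each selected from the vectors then remaining, and let $B$ be their union.

Select one more such basis $B_0$ from $I\setminus B$, without removing it. Let $\|\cdot\|$ be the maximum norm in its coordinates, so that $\|c_i\|\le1$ for $i\in I\setminus B$.

For a set $X$ of integral vectors supported on $I\setminus B$, define its *spread* to be the diameter of $\{\sum z_ic_i:z\in X\}$, and its *density* to be that of $Y_v(X)$. If the spread is at most a positive integer $T$, then $X$ is a union of $T^s$ sets of spread at most $1$. One of these has at least $T^{-s}$ times the density of $X$. We call passing to this subset *thinning*.

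Choose disjoint $I_1,I_2\subseteq I\setminus B$ of sizes $m-4u$ and $3u$. By Lemma 3.1 i), thinning $X_{I_1}$ gives a set $X$ of spread at most $1$ and density at least $\eta(Dm)^{-s}$.

We now enlarge $X$ in stages, stopping as soon as its density exceeds $1/2$. A stage consists of $t$ steps followed by thinning. A step replaces $X$ by $X\cup(X+e_i)$, where $i$ is an unused index of $I_2$ supplied by Lemma 3.1 ii). Each step multiplies the density by at least $1+\eta^2$ and adds at most $1$ to the spread. By the choice of $t$, a complete stage at least doubles the density and returns the spread to at most $1$.

The process therefore stops after $O(\log u)$ steps. As this is less than $u$, at least $2u$ unused indices are always available. The final set $X$ has density greater than $1/2$, spread at most $t+1$, and entries in $\{0,\dots,D-1\}$.

The sets $Y_v(X)$ and $Y_v(X)+\gamma$ must meet. Hence some difference $z$ of two members of $X$ satisfies the required congruence, and $c=\sum z_ic_i$ has $\|c\|\le t+1$. Thus $c/R$ lies in the convex hull of $0$ and the vectors $\pm c_i$, $i\in B_0$. For each $l=1,\dots,R$, it is therefore a combination of the basis $B_l$ with coefficients in $[-1,1]$. Adding these $R$ expressions, whose supports are disjoint, gives $\theta$. □

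Define vectors in $\mathbb Z^{r+2}=\mathbb Z\times\mathbb Z^s$ by
$$g_0=(1,0),\qquad g_i=(1,a_i)\quad(1\le i\le m),\qquad p_j=(0,Ne_j)\quad(1\le j\le s).$$
We say that a statement holds *for large $\beta$* if it holds for all $\beta\in\mathbb Z^s$ whose entries all exceed some threshold. The threshold may depend on the function under discussion.

**Proposition 3.3:** Let $f\in\mathcal F_r^d$ with $dL\le u$. If $f$ is nonnegative at all the $g_i$ and $p_j$, then $f(k,\beta)\ge0$ for large $\beta$.

**Proof:** Write $b=(k,\beta)$. For any function $f$ and any $y\in\mathbb R^m$, $w\in\mathbb R^s$, put
$$V_f(y,w)=\Big(k-\sum y_i\Big)f(g_0)+\sum y_if(g_i)+\sum w_jf(p_j).$$
Put also $w(y)=(\beta-yA)/N$ and $W_f(y)=V_f(y,w(y))$. Thus $W_f$ is affine in $y$, and it evaluates $f$ term by term on a fractional representation of $b$. If $y\in[0,2D]^m$ and all $\beta_j\ge kN$, the weights in this representation are nonnegative.

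Let $Q_t$ be the set of $y\in[D-2,D+2]^m$ with at most $t$ entries different from $D$. We prove the following for every $f\in\mathcal F_r^d$ with $dL\le u$, with no sign assumption on $f$:
$$\text{for large }\beta,\qquad W_f(y)\le f(b)\quad\text{for all }y\in Q_{u-dL}. \tag{2}$$
The proposition follows by taking $y=(D,\dots,D)$.

For linear $f$, (2) holds with equality. It is preserved by nonnegative combinations and by increasing $d$. Since the weights are nonnegative, it is also preserved by minima. It remains to treat $f=\Phi(f_1,\dots,f_r)$, where $d\ge1$ and each $f_l$ satisfies (2) with $d-1$ in place of $d$.

Since $s>r$, there is an integral vector $v$ with coprime entries such that
$$\sum_jv_jf_l(p_j)=0\quad(1\le l\le r),\qquad \sum_jv_jf(p_j)\ge0. \tag{3}$$
The inequality is arranged by choosing the sign of $v$. The vector $v$ is nonzero modulo $N$ and does not depend on $\beta$ or $y$.

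The set $Q_{u-dL}$ is a union of boxes with integral vertices, so we may assume that $y$ is integral. Let $I=\{i:y_i=D\}$, which has at least $m-u+L$ elements. Let $c_i\in\mathbb R^s$ list the coefficients of $y_i$ in $W_f,W_{f_1},\dots,W_{f_r}$, and take $B$ from Lemma 3.2.

Let $\omega$ vanish off $B$. For $i\in B$, choose $\omega_i=\pm1$ so that its product with the first entry of $c_i$ is nonnegative. Apply Lemma 3.2 with $\gamma=\beta-(y+\omega)A$, and put
$$\bar z=y+\omega+z,\qquad \bar y=y+\omega+\theta,\qquad \bar w=w(\bar z)+\tau v/N.$$

Then $\bar z$ is an integral point of $[0,2D]^m$. The congruence in Lemma 3.2 makes $\bar w$ integral, and $\bar w\ge0$ once $\beta_j\ge N(k+|v_j|)$ for all $j$. Also $\bar y\in Q_{u-(d-1)L}$, and $W_f(\bar y)\ge W_f(y)$ by the choice of $\omega$. Finally, each of $W_f,W_{f_1},\dots,W_{f_r}$ takes the same value at $\bar z$ as at $\bar y$.

By (3) and the induction hypothesis, we therefore have, for large $\beta$,
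$$V_f(\bar z,\bar w)\ge W_f(y),\qquad V_{f_l}(\bar z,\bar w)=W_{f_l}(\bar y)\le f_l(b). \tag{4}$$
The last inequality is an equality when $f_l$ is linear.

All weights in $V_f(\bar z,\bar w)$ are nonnegative integers. Superadditivity of $\Phi$, followed by its monotonicity in the nonlinear arguments, gives
$$W_f(y)\le V_f(\bar z,\bar w)\le\Phi\big(V_{f_1}(\bar z,\bar w),\dots,V_{f_r}(\bar z,\bar w)\big)\le f(b).$$
This proves (2). □

We can now state the main result. Besides excluding exact descriptions of small depth, it shows that they cannot determine the height within any prescribed constant factor.

**Theorem 3.4:** For all positive integers $r,\rho$ there are constants $\alpha,\kappa>0$ with the following property. For every sufficiently large multiple $m$ of $7r+6$, there are an integer $k\ge m$ and a monoid $S\subseteq\mathbb Z^{r+2}$, generated by $m+2r+3$ vectors with entries at most $2^{\kappa m}$ in absolute value, such that:

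i) $\bar S=\{x\in\mathbb Z^{r+2}:x_0\ge0\}$, some hole has $x_0=\rho k$, and $\rho k\le h(S)\le\kappa m$;

ii) if $d\le\alpha m$ and $f\in\mathcal F_r^d$ is nonnegative on $S$, then $f$ is nonnegative at every integral point with $x_0\ge k$; in particular, $d_r(S)>\alpha m$;

iii) the nonnegative generators generate a pointed monoid $S^+$ with $d_r(S^+)>\alpha m$.

**Proof:** Let $S$ be generated by the $g_i$ and the $\pm p_j$. Then
$$S=\{(x_0,\beta)\in\mathbb Z\times\mathbb Z^s:x_0\ge\nu(\beta)\},\qquad \nu(\beta)=\min\Big\{\sum y_i:\ y\in\mathbb Z_+^m,\ yA\equiv\beta \pmod N\Big\}.$$

Starting from $\{0\}$ and applying Lemma 3.1 ii) $O(\log|G|)=O(m)$ times, we obtain a set $Y$ of density greater than $1/2$ on which $\nu=O(m)$. Since $Y+Y=G$, we have $\max\nu=O(m)$. It follows that $\bar S$ is as stated and that $h(S)=\max\nu-1=O(m)$.

On the other hand, the number of residues $\beta$ with $\nu(\beta)\le\rho k$ is at most
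$$\binom{\rho k+m}{m}\le\big(e(2\rho D+1)\big)^m\le(6\rho D)^m,$$
whereas $|G|\ge D^{m+u}\ge(8\rho D)^m$. So $(\rho k,\beta)$ is a hole for all but a fraction $(3/4)^m$ of the residues $\beta$. This proves i).

Take $\alpha=1/((7r+6)L)$, so that $d\le\alpha m$ means $dL\le u$. Every integral point with $x_0\ge k$ is the sum of an element of $S$ and a point $(k,\beta)$ with $\beta$ as large as we please. Thus ii) follows from Proposition 3.3 and superadditivity.

The monoid $S^+$ is generated by the $g_i$ and $p_j$, and it omits points $(k,\beta)$ with $\beta$ arbitrarily large. So iii) also follows from Proposition 3.3. □

By Theorem 2.6, both $S$ and $S^+$ have $(r+1)$-depth at most one. By Lemma 2.4 with $F=\{0\}$, each individual hole of $S^+$ is cut off by a function in $\mathcal F_1^1$.

**Corollary 3.5:** Fix $r$. The $r$-depth is bounded over the finitely generated monoids in $\mathbb Z^n$ if and only if $n\le r+1$. In $\mathbb Z^{r+2}$, the largest $r$-depth of such a monoid of height at most $h$ is $\Theta(h)$ as $h\to\infty$.

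**Proof:** Combine Theorems 2.6 and 3.4, taking $\rho=1$ and $m$ the largest multiple of $7r+6$ with $\kappa m\le h$. For $n>r+2$, a description of $S\times\{0\}$ restricts to a description of $S$. □

## 4. Periodic functions of $r+1$ variables

The monoid $S$ of Theorem 3.4 is described by $x_0-\nu(\beta)\ge0$. Thus $-\nu$, a periodic superadditive function of only $r+1$ variables, already requires depth $\Omega(m)$. These functions can be combined into one.

**Corollary 4.1:** There is a bounded superadditive function $\mathbb Q^{r+1}\to\mathbb Q$, periodic modulo $\mathbb Z^{r+1}$, that lies in no class $\mathcal F_r^d$.

**Proof:** Take $\rho=1$. For each large $u$, let $N_u,\nu_u,S_u$ be as in Section 3, and let $P_u=\max\nu_u$. The primes $N_u$ are distinct.

The group $(\mathbb Q/\mathbb Z)^s$ is the direct sum of its primary components. Let $x^{(u)}$ be the $N_u$-primary component of $x$. On this component, define $\sigma_u(x)=\nu_u(N_ux)/P_u$ if $N_ux$ is integral, and $\sigma_u(x)=1$ otherwise. Then $\sigma_u$ is subadditive with values in $[0,1]$. Hence
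$$f(x)=-\sum_u2^{-u}\sigma_u(x^{(u)})$$
is bounded, periodic and superadditive. It is rational-valued, since for each $x$ only finitely many terms are nonzero.

The monoid $S_u$ is described by $x_0+2^uP_uf(\beta/N_u)\ge0$. If $f\in\mathcal F_r^d$, then $d_r(S_u)\le d$ for all $u$, contrary to Theorem 3.4. □

Over the reals some regularity must be imposed. A real linear form $\mu$ can be injective on $\mathbb Z^n$. The superadditive function equal to $0$ on $\mu(S)$ and $-1$ elsewhere then describes any monoid $S$ at depth one. Continuity, the hypothesis in Kolmogorov's theorem, is enough to restore the lower bound.

**Theorem 4.2:** Theorem 3.4 ii) remains true if $\mathbb Q$ is replaced by $\mathbb R$ throughout Definition 2.1 and every $\Phi$ is required to be continuous.

**Proof:** Replace (2) by the assertion that, for each $\varepsilon>0$, the inequality $W_f(y)\le f(b)+\varepsilon$ holds on $Q_{u-dL}$ for large $\beta$. Only the case $f=\Phi(f_1,\dots,f_r)$ needs a new argument.

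Choose a nonzero real vector $v$ satisfying (3). By Kronecker's theorem, the closure of the ray $\mathbb R_+v$ in $\mathbb R^s/\mathbb Z^s$ is a torus of positive dimension. It therefore contains a point $v'/N$ of order $N$. Given $\delta>0$, choose for each $\tau\in\{0,\dots,N-1\}$ a number $t_\tau\ge0$ such that $t_\tau v$ is within $\delta$ of $\tau v'/N+\mathbb Z^s$. These numbers do not depend on $\beta$ or $y$.

Construct $\bar z$ and $\bar y$ as before, applying Lemma 3.2 with $v'$. Then $w(\bar z)+t_\tau v$ is within $\delta$ of an integral vector $\bar w$, which is nonnegative for large $\beta$. Using the induction hypothesis with error $\delta$, we obtain in place of (4)
$$V_f(\bar z,\bar w)\ge W_f(y)-O(\delta),\qquad V_{f_l}(\bar z,\bar w)+\xi_l\le f_l(b),$$
with equality on the right when $f_l$ is linear. Here $\xi=(\xi_1,\dots,\xi_r)=O(\delta)$, uniformly in $\beta$ and $y$. Superadditivity and monotonicity give
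$$W_f(y)\le f(b)-\Phi(\xi)+O(\delta).$$
Since $\Phi$ is continuous and $\Phi(0)=0$, the error is less than $\varepsilon$ for small $\delta$. This completes the induction.

If $f$ is nonnegative on $S$, the proof of Theorem 3.4 ii) now gives $f(x)\ge-\varepsilon$ at every integral $x$ with $x_0\ge k$, for every $\varepsilon>0$. □

With $P=\max\nu$, the function $\min\{\nu(z)+P\|x-z\|_1:z\in\mathbb Z^s\}$ is a continuous, periodic and subadditive extension of $\nu$ to $\mathbb R^{r+1}$. Its negative has depth $\Omega(m)$ in the sense of Theorem 4.2. So no fixed number of such continuous layers produces all continuous periodic superadditive functions of $r+1$ variables.
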